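# Distributed High-Dimensional Quantile Regression under Non-Random Storage: No One-Shot Summary Beats the Raw Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares can be fitted from summaries that each machine computes on its own, however the sample is split. We show that high-dimensional quantile regression has no comparable summary. Consider $N=mn$ observations from an $s$-sparse linear quantile model with $p$ binary covariates. A central machine holds a random subsample of size $n$, and the rest are placed arbitrarily on $m-1$ other machines. When the error may depend on the covariates, the minimax squared error of one-shot protocols that send $B$ bits in total is

$$\frac{s\log p}{\min\{N,\;n+B/p\}}.$$

The rate is sharp up to constants when the denominator exceeds $n\log^2p$, and up to a factor $\log^2p$ otherwise. It is attained by forwarding raw observations. In particular, pooled accuracy and support recovery at the pooled signal strength require order $Np$ bits, the size of the whole data set. One-pass algorithms need almost as much memory. The cost falls to order $mp$, up to factors in $s$ and $\log p$, if the error is independent of the covariates, if one broadcast is allowed, or if the storage is random.

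## 1. Introduction

Large data sets are often held on many machines, and they are seldom dealt out at random. Databases are partitioned by ranges of a variable, and hospitals receive patients according to the severity of their illness. This does not matter for least squares. Each machine reports its Gram matrix and cross-product vector, and the sums of these reports determine the pooled fit. Quantile regression (Koenker & Bassett, 1978) is preferred when responses are heavy-tailed or heterogeneous, but it has no evident summary of this kind.

Chen et al. (2020) approach the problem by turning each Newton step for the check loss into a least squares fit, assuming that the error is independent of the covariates. Wang & Shen (2024) remove that assumption by means of kernel-weighted pseudo covariates. Both papers point out that only the central machine needs a random subsample. Both also need a pilot estimate to be broadcast before the other machines can summarize their data. Wang & Shen ask what the statistical limit of the distributed problem is, and they remark that dependent errors make it harder. Their results are upper bounds, which leave open whether this difficulty is intrinsic.

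We study three questions. *Can the machines summarize their data for quantile regression without a pilot? What accuracy is then possible with a given number of bits and machines? Does dependence between the error and the covariates change the answer?* Our contributions are as follows.

**Statistical limit.** We determine the minimax rate of one-shot estimation (Theorem 3.4) and the corresponding *beta-min* condition (Theorem 3.5). Both are attained by sending a random sample of raw observations. The lower bounds hold when the data are simply sorted by the response, the design distribution is known, and the error density is infinitely differentiable. We also prove a nearly maximal memory bound for one-pass algorithms (Theorem 3.6).

**Source of the difficulty.** The cost arises from dependent errors, non-random storage and the absence of a broadcast acting together. Removing any one of them makes the required message length independent of the local sample size (Theorem 3.7). Thus the models of the two papers above differ in communication cost by a factor of about $n$.

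**Method of proof.** We construct a linear quantile model in which the information about the small coefficients is multiplied by a parity of the covariates with large coefficients. The machines that hold this information cannot identify the parity. The machines that can identify it hold none of the information.

### 1.1 Related Work

**Distributed quantile regression.** One-shot averaging is well understood under random storage (Lee et al., 2017; Volgushev et al., 2019). Multi-round methods allow more machines (Jordan et al., 2019; Tan et al., 2022), and voting reduces the length of the messages (Chang et al., 2026). Chen et al. (2019) treat limited memory and i.i.d. streams. Pan et al. (2022) address non-random storage by pilot sampling followed by a one-step update. These works analyze particular procedures. Our lower bounds apply to every one-shot procedure.

**Communication lower bounds.** The statistical theory goes back to Zhang et al. (2013) and Shamir (2014). For sparse linear regression, Braverman et al. (2016) prove a lower bound of order $\min(n,p)$ bits per machine, even with interaction, and Steinhardt & Duchi (2015) study memory. Our one-shot bound is of order $np$ bits per machine. We use the idea of bounding a conditional mean by mutual information, as in Barnes et al. (2020) and Acharya et al. (2022). Hidden parities and correlations are known sources of hardness (Kol et al., 2017; Dagan & Shamir, 2018).

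**Sketching.** Li et al. (2020) use Fourier analysis on the cube to show that approximating an $\ell_1$ loss to relative error $\epsilon$ takes about $\epsilon^{-2}$ bits, in contrast to the squared loss. This is the closest result in spirit. It concerns evaluating the loss for worst-case data, and gives no bound for estimation in a correctly specified model. Ghadiri et al. (2024) give interactive protocols for $\ell_1$ regression under arbitrary partitions of the rows.

### 1.2 Notations

We write $L=\log p$. For a vector $v$, $|v|_q$ is its $\ell_q$-norm, $|v|_0$ is the number of nonzero entries, and $|v|_{(k)}$ is the $\ell_2$-norm of its $k$ largest entries in magnitude. The entrywise product is $\circ$ and the operator norm is $\|\cdot\|$. Mutual information, entropy and relative entropy are $\mathsf I$, $\mathsf H$ and $\mathrm{KL}$.

Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantile level and the constants in the assumptions of Section 3. With $\nu$ as in Assumption 3.3, we put $\gamma=\nu+2$. "With high probability" means with probability at least $1-Cp^{-\gamma}$.

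## 2. Methodology

This section describes the model, the protocols, the estimator that attains our rates, and the distributions used in the lower bounds.

### 2.1 The Linear Quantile Model

Fix $\tau\in(0,1)$. We observe $N$ independent copies of $(X,Y)$, where $X=(1,x_1,\dots,x_p)^{\mathrm T}$ and

$$Y=X^{\mathrm T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau .$$

The support is $S=\{j\ge1:\beta^*_j\ne0\}$, and the loss is

$$\mathrm{Err}(\hat\beta)=\sum_{j=1}^p(\hat\beta_j-\beta_j^*)^2 .$$

The score of observation $i$ is $\psi_i(\beta)=X_i\{\tau-1(Y_i\le X_i^{\mathrm T}\beta)\}$, and $g(\beta)=\mathbb E\psi_i(\beta)$.

### 2.2 Storage Rules and One-Shot Protocols

There are $m\ge2$ machines with $n=N/m$ slots each. The central machine holds observations $1,\dots,n$. A *storage rule* assigns the other observations to the remaining slots, and may depend on the data. Under *random storage* the slots are filled in the order of sampling. Under *sorted storage* they are filled in increasing order of $Y$.

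In a *one-shot protocol*, the machines share a random seed that is independent of the data and the storage. Each non-central machine sends a binary string determined by its data and the seed. Given the seed, its possible strings form a prefix-free set. The central machine outputs a function of its own data, the strings and the seed. Computation is unrestricted.

A protocol has *cost at most $B$* if the expected total length of the strings is at most $B$ for every distribution and storage rule under consideration. We put

$$N_B=\min\{N,\;n+B/p\}.$$

### 2.3 Estimation by Forwarding Raw Observations

Let $\bar s=Ds$, and let $\mathrm{Top}(v)$ keep the $\bar s$ largest entries of $v$ in magnitude. Given an estimate $\hat g$ of $g$, we use iterative hard thresholding (Jain et al., 2014):

$$\beta\leftarrow\mathrm{Top}\{\beta+\eta\,\hat g(\beta)\}. \tag{1}$$

The constants $D$, $\eta$ and $\vartheta$ are chosen in the Appendix.

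> **Algorithm 1 (Forwarding).**
> 1. Use the seed to select $\min\{N-n,\lfloor B/(2p)\rfloor\}$ non-central slots uniformly without replacement.
> 2. Send the selected observations, with responses clipped to $[-p,p]$ and rounded to precision $N^{-2}$. Each takes at most $2p$ bits.
> 3. Let $\hat g$ be the average score of the $K$ observations now at the central machine. Run (1) from zero for $\lceil C\log N\rceil$ steps to obtain $\hat\beta$.
> 4. For support recovery, run $\lceil C\log N\rceil$ further steps in which Top is replaced by zeroing the slopes of magnitude at most $\vartheta\sqrt{L/K}$. Return the set $\hat S$ of nonzero slopes.

### 2.4 Hiding the Slopes behind a Parity

Let $d=4\lceil\nu\rceil$ and $s'=s-d$. Form $d$ disjoint groups of $\lfloor p/(2d)\rfloor$ covariates. A *key* $U$ consists of one covariate from each group. Among the other covariates, form $s'$ disjoint *bins* of size $2b$, where $b=\lfloor p/(4s')\rfloor$. Let $T=(T_1,\dots,T_{s'})$ select one covariate from each bin. For $x\in\{\pm1\}^p$ and $\mu\ge0$, put

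$$Z=\sum_{j\in U}x_j,\qquad \chi_U(x)=\prod_{j\in U}x_j,\qquad V=\mu\sum_{l=1}^{s'}x_{T_l}.$$

Since $4$ divides $d$, the integer $Z$ is even and $\chi_U(x)=(-1)^{Z/2}$.

We fix two infinitely differentiable functions.

- $W$ is supported in $[-d-1,d+1]$ and equals $(-1)^{z/2}$ on $[z-\frac12,z+\frac12]$ for each even $z$ with $|z|\le d$.
- $q$ is a probability density supported in $[-d-2,d+2]$ and equal to a constant $\bar q>0$ on $[-d-1,d+1]$. Its distribution function is $Q$.

Let $\omega=\min(\tau,1-\tau)/2$, and define $\alpha(z)\in(0,1)$ by $\omega Q(z)+(1-\omega)\alpha(z)=\tau$. Put $q_\pm(y)=q(y\mp(2d+5))$. Under $P_{U,T}$, the vector $x$ is uniform on the cube and $Y$ has conditional density

$$\omega\{q(y)-\bar q\,\chi_U(x)\,V\,W'(y)\}+(1-\omega)\{\alpha(Z)q_-(y)+(1-\alpha(Z))q_+(y)\}. \tag{2}$$

We always take $s'\mu$ so small that $|V|\le1/4$ and $|VW'|\le1/2$. Then (2) is a density.

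For $|y-Z|\le1/2$ we have $\chi_U(x)W(y)=1$. Integrating (2) therefore gives

$$P_{U,T}(Y\le y\mid x)=\tau+\omega\bar q\,(y-Z-V),\qquad |y-Z|\le1/2. \tag{3}$$

So the conditional $\tau$-quantile is exactly $Z+V$. The coefficient vector equals $1$ on $U$, $\mu$ on $T$ and $0$ elsewhere.

Call an observation *inner* if $|Y|\le d+2$, and *outer* otherwise. Outer observations reveal $U$ but carry no information about $T$. Inner observations carry information about $T$ only through the product $\chi_U(x)V$. Sorting by the response places the two kinds on different machines.

**Remark 2.1.** By (3), the error density equals $\omega\bar q$ on $[-1/4,1/4]$ for every $x$. The population Hessian is thus a multiple of the identity, and the irrepresentable condition holds trivially. The error is bounded, and so is each derivative of its conditional density. Stronger assumptions on moments or smoothness would not remove our lower bounds.

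## 3. Statistical Guarantees

**Assumption 3.1.** The covariates $x_1,\dots,x_p$ are independent and uniform on $\{\pm1\}$. Moreover $|\beta^*|_0\le s$ and $|\beta^*|_2\le r_0$.

**Assumption 3.2.** For every $X$, the conditional density $f_{\varepsilon|X}$ is $l_0$-Lipschitz and satisfies $0<f_1\le f_{\varepsilon|X}(0)\le f_2$.

**Assumption 3.3.** For a fixed $\nu>0$ we have $N\le p^\nu$ and $s\ge8\lceil\nu\rceil$. Moreover $s^2L\le c_0\min(n,p)$ for a sufficiently small constant $c_0$, and $p$ is sufficiently large.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 3.1 and 3.2. For the lower bounds, we take $f_1$ small enough and $f_2,l_0,r_0$ large enough, in terms of $\tau$ and $\nu$, that $\mathcal P$ contains the distributions (2). The upper bounds hold for any values of these constants.

Assumption 3.1 fixes a known design for which an observation occupies about $p$ bits. Any larger class of designs inherits our lower bounds. Assumption 3.2 is the error condition of Wang & Shen (2024). Assumption 3.3 covers both $p\gg N$ and the case where $p$ is a small power of $n$. We begin with estimation.

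**Theorem 3.4.** *Suppose Assumption 3.3 holds, and let $B\ge0$.*

*(i) Under sorted storage, for every one-shot protocol of cost at most $B$, there is a distribution in $\mathcal P$ for which*

$$\mathbb P\left(\mathrm{Err}(\hat\beta)\ge\frac{c\,s\log p}{\max\{N_B,\;n\log^2p\}}\right)\ge\frac34 .$$

*(ii) Under every storage rule and every distribution in $\mathcal P$, Algorithm 1 has cost at most $B$ and satisfies, with probability at least $1-C/p$,*

$$|\hat\beta-\beta^*|_2^2\le\frac{C\,s\log p}{N_B}.$$

Suppose a protocol achieves $\mathrm{Err}\le\kappa sL/N$ with probability at least $1/2$ throughout $\mathcal P$, and $m\ge C\kappa L^2$. Then part (i) gives

$$B\ge c\,Np/\kappa .$$

Pooled accuracy therefore costs a constant fraction of the bits in the data set. This holds even when $n\gg p$, where a Gram matrix is much smaller than the local data. The same conclusion holds for support recovery.

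**Theorem 3.5.** *Suppose Assumption 3.3 holds.*

*(i) Under sorted storage, every one-shot protocol of cost at most $B$ has $\mathbb P(\hat S=S)\le1/4$ for some distribution in $\mathcal P$ with*

$$\min_{j\in S}|\beta_j^*|\ge c\sqrt{\frac{\log p}{\max\{N_B,\;n\log^2p\}}}.$$

*(ii) If also $s^3L\le c_0n$ and $\min_{j\in S}|\beta^*_j|\ge C\sqrt{(\log p)/N_B}$, then Algorithm 1 has $\mathbb P(\hat S=S)\ge1-C/p$ under every storage rule.*

Next, consider an algorithm that reads the $N$ observations once and retains at most $B_{\rm mem}$ bits between observations. It may use a random seed and unlimited computation.

**Theorem 3.6.** *Let $N\le p^\nu$, $s>4\lceil\nu\rceil$ and $1\le\kappa\le cN/L^2$, with $p$ sufficiently large. Let the observations arrive in increasing order of $|Y|$. Suppose a one-pass algorithm recovers $S$ with probability at least $1/2$ for every distribution in $\mathcal P$ with $\min_{j\in S}|\beta_j^*|\ge\sqrt{\kappa L/N}$. Then*

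$$B_{\rm mem}\ge\frac{c\,Np}{\kappa^2\log^3p}.$$

*The same bound holds if the algorithm instead achieves $\mathrm{Err}\le\kappa L/(4N)$ with probability at least $1/2$ on these distributions.*

Our last theorem shows that each feature of the setting is needed for Theorem 3.4(i).

**Theorem 3.7.** *Suppose Assumptions 3.1–3.3 hold. In each of the following cases, some protocol achieves $\mathrm{Err}(\hat\beta)\le CsL/N$ with probability at least $1-C/p$.*

*(a) The error is independent of $X$ and the storage is arbitrary. The protocol is one-shot and has cost $O(mpL^2)$.*

*(b) The storage is arbitrary, and the central machine first broadcasts $O(sL)$ bits. The single round of replies has cost $O(ms^2pL)$.*

*(c) The storage is random. The protocol is one-shot and has cost $O(ms^2pL)$.*

Part (a) needs no moment condition on the error. Part (b) explains the role of the pilot in existing iterative methods: one short broadcast reduces the average message from order $np$ bits to order $s^2p\log p$ bits.

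## 4. Conclusion

With dependent errors and non-random storage, forwarding raw observations is a rate-optimal one-shot protocol for high-dimensional quantile regression. No transformation of the local data yields a compact summary with pooled accuracy unless the machines first receive information from elsewhere.

Three limitations remain. Our bounds differ by up to $\log^2p$ when $N_B<n\log^2p$. We assume $s^2\log p\lesssim\min(n,p)$. Finally, the upper bounds are proved only for the binary design of Assumption 3.1.

## A. Proof of the Main Results

### A.1 Some Technical Lemmas

Let $P_\theta$ be the product distribution on $\{\pm1\}^n$ with mean $\theta$. For a channel $\mathcal K$ with countable output, $\mathcal KP_\theta$ is the law of the output. The first lemma bounds what a message retains about a small bias whose direction is unknown to the sender.

**Lemma A.1.** *Let $n\theta_0^2\le c/L$ with $c$ sufficiently small. Let $\sigma$ be a finitely supported measure on $[-\theta_0,\theta_0]^n$ with total mass at most $A$ and $\|\int\theta\theta^{\mathrm T}d\sigma\|\le A\theta_0^2$. If $M$ is the output of $\mathcal K$ on input $\xi\sim P_0$, then*

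$$\int\{\mathrm{KL}(\mathcal KP_\theta\|\mathcal KP_0)+\mathrm{KL}(\mathcal KP_0\|\mathcal KP_\theta)\}\,d\sigma\le CA\{\theta_0^2\,\mathsf I(\xi;M)+p^{-\gamma}\}.$$

*Proof.* All expectations are under $P_0$. Let $\lambda_\theta(\xi)=\prod_i(1+\theta_i\xi_i)$. Fix $\Phi:\mathbb R\to[1/2,2]$ with two bounded derivatives and $\Phi(z)=e^z$ for $|z|\le1/2$. Put $\tilde\lambda_\theta=\Phi(\log\lambda_\theta)$.

Hoeffding's inequality gives $\mathbb P(|\log\lambda_\theta|>1/2)\le2p^{-4\gamma}$. Also $\mathbb E\lambda_\theta^{\pm4}\le\exp(Cn\theta_0^2)\le C$. Hence

$$\mathbb E(\lambda_\theta-\tilde\lambda_\theta)^2\le Cp^{-2\gamma}. \tag{4}$$

For a unit vector $u\in L^2(\sigma)$, let $F(\xi)=\int u(\theta)\tilde\lambda_\theta(\xi)\,d\sigma$. Write $\xi^{(i)}$ for $\xi$ with entry $i$ flipped. Taylor's formula gives

$$F(\xi)-F(\xi^{(i)})=2\xi_i\int u\,\Phi'(\log\lambda_\theta)\,\theta_i\,d\sigma+O(\sqrt A\,\theta_0^2).$$

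By Cauchy–Schwarz and the second moment condition, the vector $\int u\,\Phi'(\log\lambda_\theta)\,\theta\,d\sigma$ has squared norm at most $CA\theta_0^2$. Since $n\theta_0^2\le1$,

$$\sum_i\{F(\xi)-F(\xi^{(i)})\}^2\le v:=CA\theta_0^2\qquad\text{for all }\xi .$$

By the logarithmic Sobolev inequality on the cube, such a bound implies $\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2v/4$ for all real $t$ (Boucheron et al., 2013, Chapter 5). The variational formula for relative entropy then gives, for each output $y$,

$$\{\mathbb E(F\mid M=y)-\mathbb EF\}^2\le v\,\mathrm{KL}(P_{\xi|M=y}\|P_0).$$

Take the supremum over $u$ for each $y$, and average over $y$. This yields

$$\int\mathrm{Var}\{\mathbb E(\tilde\lambda_\theta\mid M)\}\,d\sigma\le v\,\mathsf I(\xi;M).$$

The likelihood ratio of the output is $\ell=\mathbb E(\lambda_\theta\mid M)$. By (4), $\int\mathbb E(\ell-1)^2d\sigma$ satisfies the claimed bound. The first divergence is at most $\mathbb E(\ell-1)^2$.

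The second divergence is $\mathbb E(\ell-1-\log\ell)$. Its integrand is at most $C(\ell-1)^2$ when $\ell\ge1/4$, and at most $1/\ell$ otherwise. Since $\tilde\lambda_\theta\ge1/2$, (4) gives $\mathbb P(\ell<1/4)\le Cp^{-2\gamma}$. Jensen's inequality gives $\mathbb E\ell^{-2}\le C$. So the event $\{\ell<1/4\}$ contributes at most $Cp^{-\gamma}$. ∎

For the next lemma, draw $U$ and $T$ independently and uniformly, and then sample from $P_{U,T}$. Let $G_i$ be the vector of binned covariates of observation $i$. Let $\mathcal O$ consist of the seed, all responses and all unbinned covariates. Let $\mathcal O_{\rm in}$ be $\mathcal O$ with the covariates of the outer observations removed.

**Lemma A.2.** *(a) $T$ is independent of $(U,\mathcal O)$, and the law of $(U,\mathcal O)$ does not depend on $\mu$. Given $(U,T,\mathcal O)$, the $G_i$ are independent. Their densities with respect to the uniform law are*

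$$1+\mu\,r_i^U\sum_lG_{iT_l},\qquad r_i^U=w_i\,\chi_U(X_i),\quad w_i=-W'(Y_i). \tag{5}$$

*(b) $U$ is independent of $\mathcal O_{\rm in}$. Let $\chi^U$ list $\chi_U(X_i)$ over the inner observations. With high probability, $\|\mathbb E_U\chi^U(\chi^U)^{\mathrm T}\|\le2$, where $\mathbb E_U$ averages over all keys.*

*Proof.* Averaging (2) over the binned covariates removes the term containing $V$. Dividing (2) by this average gives (5), because $q=\bar q$ on the support of $W$. This proves (a).

The law of $Z$, and hence that of $Y$, is the same for all keys. Given that an observation is inner and given its response, its unbinned covariates are uniform. So $U$ is independent of $\mathcal O_{\rm in}$.

The matrix in (b) has unit diagonal. Its $(i,i')$ entry is the product, over the $d$ groups, of the average of $x_{ij}x_{i'j}$ within the group. By Hoeffding's inequality and a union bound, all off-diagonal entries have magnitude at most $(C\sqrt{L/p})^d\le1/N$ with high probability. ∎

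The remaining lemmas serve the upper bounds. Put $\mathcal B(r)=\{\beta:|\beta|_0\le\bar s,\ |\beta-\beta^*|_2\le r\}$. A Lipschitz density is bounded, so $f_{\varepsilon|X}\le\bar f$ for a constant $\bar f$.

**Lemma A.3.** *Take $K\le N$ independent observations. Let $r\le r_0$, and fix $\beta_1,\dots,\beta_K\in\mathcal B(r)$. With high probability,*

$$\Big|\frac1K\sum_i\{\psi_i(\beta_i)-g(\beta_i)\}\Big|_{(2\bar s)}\lesssim\sqrt{\frac{sL}K},$$

$$\sup_{\beta\in\mathcal B(r)}\Big|\frac1K\sum_i\{\psi_i(\beta)-\psi_i(\beta_i)-g(\beta)+g(\beta_i)\}\Big|_{(2\bar s)}\lesssim\sqrt{\frac{rsL}K}+\frac{s^{3/2}L}K .$$

*The second bound also holds if $\psi_i(\beta)$ uses the clipped and rounded response.*

*Proof.* The norm $|\cdot|_{(2\bar s)}$ is at most twice the largest inner product with a fixed set of $e^{CsL}$ unit vectors $v$, each $2\bar s$-sparse. Each $v^{\mathrm T}\psi_i(\beta_i)$ is sub-Gaussian with a constant parameter. A union bound proves the first claim.

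Take an $N^{-2}$-net of $\mathcal B(r)$ in $\ell_1$, of size $e^{CsL}$. For a net point $\beta'$, the variable $v^{\mathrm T}\{\psi_i(\beta')-\psi_i(\beta_i)\}$ is bounded by $\sqrt{2\bar s}$. Its second moment is at most

$$\bar f\,\mathbb E\{(X^{\mathrm T}v)^2|X^{\mathrm T}(\beta'-\beta_i)|\}\lesssim r.$$

Bernstein's inequality proves the second claim on the net. It also shows that, for every net point, at most $CsL$ observations satisfy $|Y_i-X_i^{\mathrm T}\beta'|\le2N^{-2}$.

Only these scores can change when we round the responses or move to a point within $N^{-2}$ of $\beta'$. Clipping has no effect, because $|X^{\mathrm T}\beta|<p$. The empirical average thus changes by at most $Cs^{3/2}L/K$, and $g$ changes by at most $\bar fN^{-2}$. ∎

**Lemma A.4.** *There are constants $\eta,D,C_*$ and $\varrho<1$ with the following properties.*

*(a) If $|\beta-\beta^*|_2\le r_0$, then $g(\beta)=-H_\beta(\beta-\beta^*)$ for a symmetric matrix $H_\beta$ with $\|I-\eta H_\beta\|\le\varrho$.*

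*(b) Suppose $C_*\delta\le r\le r_0$ and $|\hat g-g|_{(2\bar s)}\le\delta$ on $\mathcal B(r)$. Then iteration (1), started in $\mathcal B(r)$, stays there. After $\lceil C\log N\rceil$ steps it is within $C_*\delta+1/N$ of $\beta^*$.*

*Proof.* Put $\Delta=\beta-\beta^*$ and

$$H_\beta=\mathbb E\Big\{XX^{\mathrm T}\int_0^1f_{\varepsilon|X}(tX^{\mathrm T}\Delta)\,dt\Big\}.$$

The integral lies between $c/(1+|X^{\mathrm T}\Delta|)$ and $\bar f$. For unit $v$, the Cauchy–Schwarz and Khintchine inequalities give

$$\bar f\ge v^{\mathrm T}H_\beta v\ge\frac{c\,(\mathbb E|X^{\mathrm T}v|)^2}{1+\mathbb E|X^{\mathrm T}\Delta|}\ge c .$$

This proves (a) with $\eta=1/\bar f$.

Let $z=\beta+\eta\hat g(\beta)$, and let $J$ be the union of the retained coordinates and the support of $\beta^*$. At least $\bar s-s$ retained coordinates have $\beta^*_j=0$. So every discarded entry has magnitude at most $|(z-\beta^*)_J|_2/\sqrt{\bar s-s}$. Therefore

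$$|\mathrm{Top}(z)-\beta^*|_2\le\{1+(D-1)^{-1/2}\}\,(\varrho|\Delta|_2+\eta\delta).$$

Choose an integer $D\ge3$ for which the coefficient of $|\Delta|_2$ is at most $\varrho'=(1+\varrho)/2$. Part (b) follows by induction, with $C_*=2\eta/(1-\varrho')$. ∎

### A.2 The Information in One Message

The next proposition is the main step of the lower bound. One raw observation carries information of order $s\mu^2$ about $T$. The proposition says that any $p$ bits sent by a machine with only inner observations carry no more, up to a constant.

**Proposition A.5.** *Suppose Assumption 3.3 holds and $n\mu^2\le c_1/L$, with $c_1$ sufficiently small. Fix $w\in\mathbb R^n$ with $|w|_\infty\le\sup|W'|$. Fix vectors $\chi^U\in\{\pm1\}^n$ with $\|\mathbb E_U\chi^U(\chi^U)^{\mathrm T}\|\le2$, and put $r^U=w\circ\chi^U$. Let $U,T$ be independent and uniform, and let $G$ have $n$ conditionally independent rows with densities (5). Then every function $M$ of $G$ satisfies*

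$$\mathsf I(T;M\mid U)\le Cs\mu^2\,\frac{\mathsf H_0(M)}p+Csp^{-\gamma},$$

*where the subscript $0$ means that $G$ is uniform.*

*Proof.* **Step 1: reduction to one column.** Since the $T_l$ are independent,

$$\mathsf I(T;M\mid U)\le\sum_l\mathsf I(T_l;M\mid U,T_{-l}).$$

Fix $l$. For each $a\ne l$, let $E_a$ be a uniformly random $b$-element subset of bin $a$ containing $T_a$. Equivalently, $E_a$ is a uniform $b$-element subset and $T_a$ is uniform in it. Put $E=\bigcup_{a\ne l}E_a$, and let $G_E$ be the corresponding columns.

The collection $\mathcal C=(U,T_{-l},E,G_E)$ is independent of $T_l$. Hence $\mathsf I(T_l;M\mid U,T_{-l})\le\mathsf I(T_l;M\mid\mathcal C)$.

Write $r=r^U$ and $V_i=\mu\sum_{a\ne l}G_{iT_a}$. Given $(U,T_{-l},E)$, the density of $G_E$ is $\Lambda=\prod_i(1+r_iV_i)$. Given $\mathcal C$ and $T_l=j$, column $j$ has law $P_\theta$, where

$$\theta_i=\frac{\mu r_i}{1+r_iV_i},\qquad|\theta|_\infty\le C\mu .$$

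The other columns outside $E$ are independent and uniform.

Let $\mathcal K_j$ be the channel from column $j$ to $M$ obtained by fixing $G_E$ and drawing those other columns uniformly. Given $(E,G_E)$, it does not depend on $(U,T_{-l})$. Moreover $\mathcal K_jP_0$ does not depend on $j$. Thus

$$\mathsf I(T_l;M\mid\mathcal C)\le\mathbb E\,\mathrm{KL}(\mathcal K_{T_l}P_\theta\|\mathcal K_{T_l}P_0). \tag{6}$$

**Step 2: the revealed columns say little about $(U,T_{-l})$.** Put $\lambda_j=\prod_i(1+\mu r_iG_{ij})$ and $\bar\lambda_a=b^{-1}\sum_{j\in E_a}\lambda_j$. We claim that, given $(U,T_{-l},E)$, the following hold with high probability:

1. $1/2\le\lambda_j\le2$ for all $j\in E$.
2. $\prod_{a\ne l}\bar\lambda_a\le C$.
3. $\|G_E\|^2\le C(n+p)$ and $\max_i|V_i|\le C\mu\sqrt{sL}$.
4. $\Lambda\le C\prod_{a\ne l}\lambda_{T_a}$.

Each column has independent entries with means $0$ or $\mu r_i$. So $\log\lambda_j$ is a sum of $n$ independent terms of size $O(\mu)$ and mean $O(\mu^2)$. Hoeffding's inequality gives item 1.

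For item 2, use $\prod_a\bar\lambda_a\le\exp\{b^{-1}\sum_{j\in E}(\lambda_j-1)\}$. Under item 1, the columns $T_a$ contribute at most $s/b$ to the exponent. The other columns are independent and uniform, with $\mathbb E\min(\lambda_j,2)\le1$. By Hoeffding's inequality they contribute at most $C\sqrt{sL/b}$. Both quantities are bounded, since $b\ge p/(8s)$ and $s^2L\le p$.

The rows of $G_E$ are independent with densities at most $2$. Their linear forms are therefore uniformly sub-Gaussian. A net argument and a union bound give item 3.

For item 4, let

$$\zeta_i=\log(1+r_iV_i)-\sum_{a\ne l}\log(1+\mu r_iG_{iT_a}).$$

The linear terms cancel, so $|\zeta_i|\le C(V_i^2+s\mu^2)\le1$. Hence $\zeta_i$ has sub-exponential norm $O(s\mu^2)$. Also $\mathbb Ee^{-\zeta_i}=1$, which implies $\mathbb E\zeta_i\le\mathbb E\zeta_i^2\lesssim s^2\mu^4$. Bernstein's inequality gives

$$\sum_i\zeta_i\lesssim ns^2\mu^4+s\mu^2(\sqrt{nL}+L)\lesssim1 .$$

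This proves the claim. The divergence in (6) is always at most $|\theta|_2^2\le C$. So failure of the claim contributes at most $Cp^{-\gamma}$ to (6).

**Step 3: the bias has no preferred direction.** On the event of the claim, rewrite (6) as an expectation over uniform $G_E$, with weight $\Lambda$. For fixed $(E,G_E)$, this assigns to $(U,T_{-l})$ the measure

$$\sigma(U,T_{-l})=\mathbb P(U)\,b^{-(s'-1)}\,\Lambda\,1\{\text{items 1–4 hold}\}.$$

By items 1, 2 and 4, on the support of $\sigma$ we have

$$\sigma(U,T_{-l})\le C\,\mathbb P(U)\prod_{a\ne l}\pi_a^U(T_a),\qquad \pi_a^U(j)=\frac{\lambda_j}{b\bar\lambda_a}\le\frac4b . \tag{7}$$

Each $\pi^U_a$ is a probability distribution on $E_a$, so $\sigma$ has mass at most $C$.

Since $r_i^2=w_i^2$, we may write

$$\theta/\mu=r^U-w\circ w\circ V+e,\qquad|e_i|\le CV_i^2 .$$

Fix a unit vector $y$, and treat the three terms in turn.

First, (7) and the hypothesis on $\chi^U$ give $\int(y^{\mathrm T}r^U)^2d\sigma\le C$.

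Second, let $z=G_E^{\mathrm T}(w\circ w\circ y)$, which does not depend on $(U,T_{-l})$. Then $y^{\mathrm T}(w\circ w\circ V)=\mu\sum_{a\ne l}z_{T_a}$. By Cauchy–Schwarz, (7) and item 3,

$$\int\Big(\mu\sum_{a\ne l}z_{T_a}\Big)^2d\sigma\lesssim\frac{\mu^2s}b\,(n+p)\lesssim n\mu^2\,\frac{s^2}p+s^2\mu^2\lesssim1 .$$

Third, item 3 gives $|e|_2^2\lesssim ns^2\mu^4L^2\lesssim s^2/n\le1$.

Hence $\|\int\theta\theta^{\mathrm T}d\sigma\|\le C\mu^2$. Apply Lemma A.1 to each $\mathcal K_j$, and average over $E$, $G_E$ and $j$. We obtain

$$\mathsf I(T_l;M\mid U,T_{-l})\le C\mu^2\,\mathbb E_{E,j}\,\mathsf I_0(G_{\cdot j};M\mid G_E)+Cp^{-\gamma}, \tag{8}$$

where $j$ is uniform in bin $l$ and $G_{\cdot j}$ is column $j$.

**Step 4: summation over the bins.** Choose a uniform half of every bin, including bin $l$, and let $E^+$ be the union. We may generate $j$ in (8) as a uniform element of bin $l$ outside $E^+$.

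Under the uniform law the columns are independent. Conditioning on $G_{E^+}$ instead of $G_E$ can therefore only increase the information in (8). Independence also gives

$$\sum_{j\notin E^+}\mathsf I_0(G_{\cdot j};M\mid G_{E^+})\le\mathsf H_0(M).$$

So the expectations in (8) sum over $l$ to at most $\mathsf H_0(M)/b\le8s\,\mathsf H_0(M)/p$. ∎

### A.3 Proof of Theorem 3.4 and Theorem 3.5

**Lower bounds.** Take

$$\mu^2=\frac{c_1L}{\max\{N_B,\;nL^2\}}.$$

Then $n\mu^2\le c_1/L$, and $s\mu$ is as small as Section 2.4 requires. Draw $U$ and $T$ uniformly. Let $M_k$ be the message of machine $k\ge2$, and let $M_1$ be the binned covariates of the central machine.

The output is a function of $(\mathcal O,M_1,\dots,M_m)$. By Lemma A.2(a), its mutual information with $T$ is at most

$$\mathcal I=\mathsf I(T;M_1,\dots,M_m\mid U,\mathcal O).$$

Sorted storage is determined by $\mathcal O$, so the $M_k$ are independent given $(U,T,\mathcal O)$. For each value of $(U,\mathcal O)$, their joint information about $T$ is thus at most the sum of their separate informations. There are three kinds of machine.

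- *Only outer observations.* Here $w_i=0$, so the machine contributes nothing.
- *The central machine, or a machine with both kinds of observation.* There are at most three such machines, because the inner observations are consecutive in sorted order. The density (5) has relative entropy at most $Cs\mu^2$ from the uniform law. Each such machine therefore contributes at most $Cns\mu^2$.
- *Only inner observations.* The conditional information depends on $\mathcal O$ only through $\mathcal O_{\rm in}$, which is independent of $U$. On the event of Lemma A.2(b), Proposition A.5 applies conditionally on $\mathcal O_{\rm in}$.

The distributions with $\mu=0$ belong to $\mathcal P$, and the messages are prefix-free. Hence $\sum_{k\ge2}\mathsf H_0(M_k\mid\mathcal O)\le B$. Off the event of Lemma A.2(b), we bound the joint information by $\mathsf H(T)\le sL$. Altogether,

$$\mathcal I\le Cs\mu^2(n+B/p)+Cs(m+L)p^{-\gamma}.$$

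The full sample gives the bound $\mathcal I\le CNs\mu^2$. Therefore

$$\mathcal I\le Cs\mu^2N_B+1\le Cc_1sL+1 .$$

There are $(2b)^{s'}$ values of $T$. A Hamming ball of radius $s'/2$ contains at most $2^{s'}(2b)^{s'/2}$ of them. Since $2b\ge\sqrt p$, the logarithm of the ratio of these counts is at least $s'L/5$. Fano's inequality in its distance form (Duchi & Wainwright, 2013) shows that any estimate $\hat T$ based on the output satisfies

$$\mathbb P\big(\hat T_l\ne T_l\text{ for more than }s'/2\text{ bins}\big)\ge1-\frac{\mathcal I+\log2}{s'L/5}\ge\frac34,$$

provided $c_1$ is small. The same bound then holds for some fixed $(U,T)$.

For Theorem 3.4(i), let $\hat T_l$ maximize $\hat\beta_j$ over bin $l$. Each incorrect bin contributes at least $\mu^2/2$ to the loss. Thus $\mathrm{Err}\ge s'\mu^2/4\ge s\mu^2/8$ with probability at least $3/4$.

For Theorem 3.5(i), note that $S$ determines $T$ and that the smallest nonzero coefficient is $\mu$. ∎

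**Upper bound for estimation.** Whatever the storage rule, the selected slots contain a uniformly random subset of the non-central observations, chosen independently of the data. So the central machine has $K\ge N_B/2$ independent observations.

Apply Lemma A.3 with $\beta_i=\beta^*$ and $r=r_0$. Since $s^2L\le K$, it gives $|\hat g-g|_{(2\bar s)}\lesssim\sqrt{sL/K}$ on $\mathcal B(r_0)$. Lemma A.4 then proves Theorem 3.4(ii). ∎

**Upper bound for support recovery.** We compare the iterates with an oracle estimator, in the spirit of Ndaoud (2020). Put $\lambda=\sqrt{L/K}$, $H=H_{\beta^*}$, $S_0=S\cup\{0\}$ and $g^*=K^{-1}\sum_i\psi_i(\beta^*)$. Define $\beta^\circ$, supported on $S_0$, and $g^\circ$ by

$$\beta^\circ_{S_0}=\beta^*_{S_0}+H_{S_0S_0}^{-1}g^*_{S_0},\qquad g^\circ=g^*-H(\beta^\circ-\beta^*).$$

Then $g^\circ$ vanishes on $S_0$. Each coordinate of $\beta^\circ-\beta^*$ and of $g^\circ$ is a fixed linear form in $g^*$ with bounded Euclidean norm. With high probability, all these coordinates have magnitude at most $C\lambda$.

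Let $e(\beta)=\hat g(\beta)-g^*+H(\beta-\beta^*)$, and let $r=A\sqrt s\,\lambda$ for a constant $A$. Lemma A.3 and the Lipschitz condition give, on $\mathcal B(r)$,

$$|e(\beta)|_{(2\bar s)}\le C(\sqrt{rs}\,\lambda+s^{3/2}\lambda^2+r^2)\le\lambda .$$

The last inequality uses $s^3L\le c_0n$. A step of the second stage thresholds the vector

$$z=\beta^\circ+\eta g^\circ+v,\qquad v=(I-\eta H)(\beta-\beta^\circ)+\eta e(\beta).$$

Call the result $\beta^+$. Assume $\min_{j\in S}|\beta^*_j|\ge\vartheta^2\lambda$, with $\vartheta$ large.

If $j\notin S_0$ is retained, then $\vartheta\lambda<|z_j|\le|v_j|+C\lambda$. If $j\in S$ is discarded, then $(\vartheta^2-C)\lambda\le|\beta_j^\circ|\le|v_j|+\vartheta\lambda$. In the other cases $\beta_j^+-\beta_j^\circ$ is $v_j$ or $0$. So for every $j$,

$$|\beta_j^+-\beta_j^\circ|\le(1+C/\vartheta)|v_j| .$$

Each retained $j\notin S_0$ has $|v_j|\ge\vartheta\lambda/2$, whereas $|v|_{(s)}\le C(A+1)\sqrt s\,\lambda$. For large $\vartheta$ there are thus fewer than $s$ such coordinates. It follows that $\beta^+$ is $\bar s$-sparse and

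$$|\beta^+-\beta^\circ|_2\le\varrho'|\beta-\beta^\circ|_2+2\eta\lambda .$$

The first stage ends within $C\sqrt s\,\lambda$ of $\beta^\circ$. By induction, the iterates remain in $\mathcal B(r)$ for a constant $A$ that does not depend on $\vartheta$. They end within $C'\lambda$ of $\beta^\circ$, where $C'$ also does not depend on $\vartheta$.

A false positive or a false negative would put the final iterate more than $\vartheta\lambda$ from $\beta^\circ$. Taking $\vartheta>C'$ proves Theorem 3.5(ii). ∎

### A.4 Proof of Theorem 3.6 and Theorem 3.7

*Proof of Theorem 3.6.* Use Section 2.4 with a single bin, so that $s'=1$, and with $\mu^2=\kappa L/N$. Either guarantee in the theorem identifies $T$ with probability at least $1/2$.

The inner observations arrive first. Cut them into segments of length $\lfloor c_1/(\mu^2L)\rfloor\ge1$, the last possibly shorter. There are at most $C\kappa L^2$ segments. Let $\Pi$ be the list of memory states at the ends of the segments.

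Condition on a value of $\mathcal O_{\rm in}$ satisfying Lemma A.2(b). Let $\Pi_{U,T}$ be the law of $\Pi$. Let $\Pi_0$ be its law when the binned covariates are uniform, which does not depend on $(U,T)$.

Fix a segment and the state at its start. For each column $j$, apply Lemma A.1 to the channel from that column to the next state, with $\sigma$ the law of $\mu r^U$ restricted to the segment. The columns are independent under the uniform law, so their mutual informations with the next state sum to at most $B_{\rm mem}$. The chain rule gives

$$\mathbb E_{U,T}\,\mathrm{KL}(\Pi_0\|\Pi_{U,T})\le C\kappa L^2\Big(\frac{\mu^2B_{\rm mem}}p+p^{-\gamma}\Big)\le\frac{C\kappa^2L^3B_{\rm mem}}{Np}+\frac Cp .$$

Given $(U,\mathcal O_{\rm in})$, the outer observations are independent of $(T,\Pi)$, and their law does not depend on $\mu$. Under $\Pi_0$, the output therefore identifies $T$ with probability at most $1/(2b)$. By Pinsker's inequality, success with probability $1/2$ forces the right side above to exceed a positive constant. ∎

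*Proof of Theorem 3.7(a).* Let $\varphi(t)=\mathbb Ee^{\mathrm itY}$ and $\varphi_j(t)=\mathbb E\,x_je^{\mathrm itY}$. For $0<t\le1/r_0$, independence gives

$$\varphi_j(t)=\mathrm i\tan(t\beta_j^*)\,\varphi(t).$$

Assumptions 3.1 and 3.2 imply $\mathbb P(|Y|\le C_0)\ge c$ for a constant $C_0\ge r_0$. Put $t_0=1/C_0$, and let $Y'$ be an independent copy of $Y$. With $\mathrm{sinc}(u)=\sin(u)/u$,

$$\frac1{t_0}\int_{-t_0}^{t_0}\Big(1-\frac{|t|}{t_0}\Big)|\varphi(t)|^2dt=\mathbb E\,\mathrm{sinc}^2\{t_0(Y-Y')/2\}\ge c .$$

Hence $t|\varphi(t)|\ge c$ on a constant fraction of $[0,t_0]$.

Use the seed to draw $\lceil CL\rceil$ uniform points of this interval. With high probability, one of them lies in that set. At each point, every machine sends its local averages of $e^{\mathrm itY}$ and $x_je^{\mathrm itY}$, $1\le j\le p$, to precision $1/N$. This takes $O(pL^2)$ bits per machine.

Up to rounding, the pooled averages $\hat\varphi$ and $\hat\varphi_j$ do not depend on the storage. By Hoeffding's inequality, they all have error $O(\sqrt{L/N})$ with high probability. Choose the point maximizing $t|\hat\varphi(t)|$. Then

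$$t^{-1}\arctan\mathrm{Im}\{\hat\varphi_j(t)/\hat\varphi(t)\}$$

is within $C\sqrt{L/N}$ of $\beta_j^*$ for every $j\ge1$. Thresholding at this level proves the claim. ∎

*Proof of Theorem 3.7(b) and (c).* We combine a control variate (Johnson & Zhang, 2013) with the removal of observations far from a pilot fit (Portnoy & Koenker, 1997). Put $a=\sqrt{sL/n}$ and $r=Aa$, for a large constant $A$.

In case (b), the central machine runs step 3 of Algorithm 1 on its own data and broadcasts the rounded result. All other observations are *working observations*. In case (c), each non-central machine runs step 3 on half of its data, and the other half are its working observations.

In both cases each working observation $i$ has a pilot $\beta_i$ known to its machine, and the pilots are independent of the working observations. By the proof of Theorem 3.4(ii) and a union bound, all pilots lie in $\mathcal B(r)$ with probability at least $1-C/p$.

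Select a set $J$ of $K=(m-1)\lceil s\sqrt{nL}\rceil$ working observations. In case (b), select their slots uniformly. In case (c), take the same number from each machine. With $N'\asymp N$ the number of working observations, define

$$\hat g(\beta)=\frac1{N'}\sum_i\psi_i(\beta_i)+\frac1K\sum_{i\in J}\{\psi_i(\beta)-\psi_i(\beta_i)\}.$$

The first sum costs $O(pL)$ bits per machine.

For $\beta,\beta_i\in\mathcal B(r)$ we have $|X_i^{\mathrm T}(\beta-\beta_i)|\le2r\sqrt{2\bar s}$. A term of the second sum therefore vanishes unless

$$|Y_i-X_i^{\mathrm T}\beta_i|\le2r\sqrt{2\bar s}+N^{-2}.$$

Only the selected observations satisfying this inequality are sent, each with the sign of its pilot residual. Since the conditional density is bounded, their expected number is $O(Kr\sqrt s)=O(ms^2L)$, whatever the pilots. The total cost is $O(ms^2pL)$.

The average of $g(\beta_i)$ over $J$ equals its average over all working observations. Conditionally on the pilots, Lemma A.3 thus gives

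$$\sup_{\beta\in\mathcal B(r)}|\hat g(\beta)-g(\beta)|_{(2\bar s)}\le C\Big(\sqrt{\frac{sL}N}+\sqrt{\frac{rsL}K}+\frac{s^{3/2}L}K\Big)\le C\sqrt{\frac{AsL}N}=:\delta ,$$

where $C$ does not depend on $A$. We have $C_*\delta\le r$ for large $A$, and $r\le r_0$ for small $c_0$. The central machine runs (1) from the pilot computed on its own data, and Lemma A.4 gives the stated rate. ∎
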